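# A first-power Zoutendijk inequality and the exact safeguard threshold for a hybrid three-term conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The hybrid three-term conjugate gradient method HTTWYL of Zhang and Yang contains a safeguard parameter $\mu>0$, and its convergence theorem is stated under the classical condition $\sum\|d_k\|^{-2}=\infty$. We allow arbitrary safeguards $\mu_k\ge0$. For an objective that is bounded below and has an $L$-Lipschitz gradient on the level set, we prove that the standard Wolfe line search gives $\sum\|g_k\|^3/\|d_k\|<\infty$. The exponent 2 in the classical condition can therefore be replaced by 1, and we show that it cannot be lowered further. For nonincreasing $\mu_k$, the conclusion $\liminf\|g_k\|=0$ holds for all such objectives and all Wolfe steps if and only if $\sum\mu_k=\infty$. Necessity holds already in $\mathbb R^3$ with bounded level sets. For a constant $\mu\le1/2$, initial gap $\Delta$ and large $L\Delta/\varepsilon^2$, the worst-case number of iterations needed to reach $\|g_k\|<\varepsilon$ has exact order $L\Delta/(\mu\varepsilon^2)$. The inequality also holds for the PRP, HS, LS and Hager–Zhang methods whenever their directions satisfy the sufficient descent condition.

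**Keywords:** conjugate gradient; Wolfe line search; Zoutendijk condition; global convergence; worst-case complexity

**Mathematics Subject Classification:** 90C06, 90C30, 65K05

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be continuously differentiable and bounded below. This paper concerns the problem

$$\min f(x),\quad x\in\mathbb R^n,\tag{1.1}$$

and iterations $x_{k+1}=x_k+\alpha_kd_k$, $k\ge0$, whose step sizes $\alpha_k>0$ obey the standard Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\rho\alpha_kg_k^Td_k,\tag{1.2}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.3}$$

with $0<\rho<\sigma<1$. We write $g=\nabla f$, $g_k=g(x_k)$, $f_k=f(x_k)$, $G_k=\|g_k\|$, $\hat g_k=g_k/G_k$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.

A conjugate gradient method takes $d_0=-g_0$ and $d_k=-g_k+\beta_kd_{k-1}$. The Polak–Ribière–Polyak (PRP) [1, 2], Hestenes–Stiefel (HS) [3] and Liu–Storey (LS) [4] parameters are

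$$\beta_k^{PRP}=\frac{g_k^Ty_{k-1}}{G_{k-1}^2},\qquad \beta_k^{HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad \beta_k^{LS}=\frac{g_k^Ty_{k-1}}{-g_{k-1}^Td_{k-1}}.$$

Several later methods, related to the memoryless BFGS update, have the form

$$d_k=-g_k+\Big(\frac{g_k^Ty_{k-1}}{\eta_k}-\vartheta\frac{\|y_{k-1}\|^2g_k^Td_{k-1}}{\eta_k^2}\Big)d_{k-1}+t_k\frac{g_k^Td_{k-1}}{\eta_k}y_{k-1}.\tag{1.4}$$

In 2005, Hager and Zhang [5] took $\eta_k=d_{k-1}^Ty_{k-1}$, $\vartheta=2$ and $t_k=0$. In 2018, Li [6] used the same denominator with $\vartheta=1$ and $0\le t_k\le\bar t<1$. In 2023, Kumam et al. [7] replaced Li's denominator by a maximum that also contains $-g_{k-1}^Td_{k-1}$ and a safeguard $\mu\|d_{k-1}\|\|y_{k-1}\|$.

In 2024, Zhang and Yang [8] combined this construction with the normalized gradient difference of Wei, Yao and Liu [9] and obtained the HTTWYL method. Their main result [8, Theorem 2.1] assumes $\mu>0$, a bounded level set and a Lipschitz gradient. It states that

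$$\sum_k\frac1{\|d_k\|^2}=\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}G_k=0.\tag{1.5}$$

Criterion (1.5) is the standard tool of the subject. It comes from Zoutendijk's condition [10], which under sufficient descent reads

$$\sum_k\frac{G_k^4}{\|d_k\|^2}<\infty.\tag{1.6}$$

In 1992, Gilbert and Nocedal [11] combined (1.6) with their Property (∗) to prove convergence of PRP-type methods with $\beta_k\ge0$. Dai et al. [12] established (1.5) without sufficient descent under the strong Wolfe conditions, and showed that the theory of [11] needs both the sign restriction and a bounded level set. Powell [13] and Dai [14] constructed nonconvergent PRP runs that approach a cycle at a geometric rate. Recent complexity analyses [15, 16] enforce bounds on the direction, and [17] refines the usual $O(\varepsilon^{-2})$ estimate to $o(\varepsilon^{-2})$ for a fixed objective.

For a constant $\mu>0$, the estimates in [8] already give $\|d_k\|\le O(1+\mu^{-2})G_k$. The hypothesis of (1.5) is then automatic, and (1.6) routinely yields $G_k\to0$ and an $O(\mu^{-4}\varepsilon^{-2})$ iteration bound for small $\mu$. These estimates do not determine how fast the directions may grow, or how weak the safeguard may be, before convergence is lost. We answer both questions. The contributions are the following, all for the Wolfe conditions and Lipschitz gradients.

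- We strengthen (1.6) to $\sum G_k^3/\|d_k\|<\infty$ for directions with sufficient descent and a scale-invariant form of Property (∗). We have not found this inequality in the literature. It replaces the hypothesis of (1.5) by $\sum1/\|d_k\|=\infty$, needs no bounded level set, and covers HTTWYL with arbitrary safeguards $\mu_k\ge0$.

- The new criterion is best possible. For nonincreasing $\mu_k$, HTTWYL converges for all admissible objectives and all Wolfe steps exactly when $\sum\mu_k=\infty$.

- For a constant $\mu\le1/2$ and large $L\Delta/\varepsilon^2$, the worst-case iteration count of HTTWYL is $\Theta(L\Delta/(\mu\varepsilon^2))$.

Section 2 states the algorithm and proves the convergence results. Section 3 contains the two worst-case examples. Section 4 applies the inequality to other methods, and Section 5 concludes.

## 2. Algorithm and convergence analysis

Fix $\bar t\in(0,1)$ and numbers $\mu_k\ge0$. Following [8], put $y^*_{k-1}=G_k(\hat g_k-\hat g_{k-1})$ and

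$$d_k=-g_k+\beta_kd_{k-1}+\gamma_ky^*_{k-1},\qquad \beta_k=\frac{g_k^Ty^*_{k-1}}{\eta_k}-\frac{\|y^*_{k-1}\|^2g_k^Td_{k-1}}{\eta_k^2},\qquad\gamma_k=t_k\frac{g_k^Td_{k-1}}{\eta_k},\tag{2.1}$$

where

$$\eta_k=\max\{\mu_k\|d_{k-1}\|\|y_{k-1}\|,\ \mu_k\|d_{k-1}\|\|y^*_{k-1}\|,\ d_{k-1}^Ty_{k-1},\ -d_{k-1}^Tg_{k-1},\ G_{k-1}^2\},\tag{2.2}$$

$$t_k=\min\Big\{\bar t,\max\Big\{0,\frac{y^{*T}_{k-1}(y_{k-1}-s_{k-1})}{\|y^*_{k-1}\|^2}\Big\}\Big\}.\tag{2.3}$$

We set $t_k=0$ if $y^*_{k-1}=0$. The method of [8] is the case $\mu_k\equiv\mu>0$.

**Algorithm 1 (HTTWYL)**

Step 0: Choose $x_0$. Set $d_0=-g_0$ and $k=0$.

Step 1: If $g_k=0$, stop.

Step 2: Take any $\alpha_k$ satisfying (1.2) and (1.3), and set $x_{k+1}=x_k+\alpha_kd_k$.

Step 3: If $g_{k+1}\ne0$, compute $d_{k+1}$ from (2.1)–(2.3).

Step 4: Increase $k$ by one and return to Step 1.

Sums below run over the indices with $g_k\neq0$, and limits refer to infinite runs. Define

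$$a_k=1-\hat g_k^T\hat g_{k-1}\in[0,2],\qquad z_k=\frac{g_k^Td_{k-1}}{\eta_k},\qquad w_k=(1-\gamma_k)\hat g_k+\gamma_k\hat g_{k-1}.$$

The next lemma collects the properties of the direction. Inequality (2.5) is [8, Lemma 2.1].

**Lemma 2.1.** For $k\ge1$, Algorithm 1 satisfies $-\sigma\le z_k<1$, $\|w_k\|\le3$ and

$$d_k=\beta_kd_{k-1}-G_kw_k,\quad\beta_k=\frac{a_k(1-2z_k)G_k^2}{\eta_k},\quad g_k^Td_k=-G_k^2\big[1-a_kz_k(1+t_k-2z_k)\big].\tag{2.4}$$

With $c_1=1-(1+\bar t)^2/4$ and $c_2=5$, it satisfies

$$g_k^Td_k\le-c_1G_k^2,\tag{2.5}$$

$$\|d_{k+1}\|\le c_2\Big(G_k+\frac{\|y_k\|}{G_k}\|d_k\|\Big)\quad\text{whenever }\|y_k\|\le\frac{G_k}2\tag{2.6}$$

for $k\ge0$, and for $k\ge1$,

$$\mu_k\|d_k\|\le3(1+\mu_k)G_k.\tag{2.7}$$

*Proof.* We have $\|y^*_{k-1}\|^2=2g_k^Ty^*_{k-1}=2a_kG_k^2$ and $\gamma_k=t_kz_k$. Substitution in (2.1) gives (2.4). Since $z(1+t-2z)\le(1+t)^2/8$ and $a_k\le2$, (2.5) follows.

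Let $D=-g_{k-1}^Td_{k-1}>0$. By (2.2) and (1.3), $\eta_k\ge D$, $\eta_k\ge g_k^Td_{k-1}+D$ and $g_k^Td_{k-1}\ge-\sigma D$. Hence $-\sigma\le z_k<1$, so $|1-2z_k|\le3$ and $\|w_k\|\le3$. Moreover,

$$\mu_k|\beta_k|\|d_{k-1}\|\le\frac{3\mu_k\|y^*_{k-1}\|^2\|d_{k-1}\|}{2\eta_k}\le\frac32\|y^*_{k-1}\|\le3G_k,$$

which proves (2.7).

Finally, $\|y_k\|^2=(G_{k+1}-G_k)^2+2a_{k+1}G_kG_{k+1}$. If $\|y_k\|\le G_k/2$, then $G_{k+1}\le3G_k/2$, and therefore $a_{k+1}G_{k+1}^2\le\frac34\|y_k\|^2$. Using $\eta_{k+1}\ge G_k^2$, we get $|\beta_{k+1}|\le\frac98\|y_k\|/G_k$. Together with $G_{k+1}\|w_{k+1}\|\le\frac92G_k$, this proves (2.6). ■

The two assumptions of [8] are as follows. The main results need only the second.

**Assumption 1.** The level set $\mathcal D=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 2.** $\|g(x)-g(x')\|\le L\|x-x'\|$ for all $x,x'\in\mathcal D$.

Put $\Delta=f(x_0)-\inf f$. The next theorem is not specific to Algorithm 1. Its proof uses the observation of Gilbert and Nocedal [11] that a small change of the gradient shortens the next direction.

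**Theorem 2.1.** Let Assumption 2 hold. Consider any iteration with Wolfe steps whose directions satisfy (2.5) and (2.6) for some constants $0<c_1\le1\le c_2$. Then

$$\sum_k\frac{G_k^3}{\|d_k\|}\le C_0L\Delta,\qquad\text{where}\quad C_0=\frac{32c_3}{\rho c_1},\quad c_3=c_2\Big(1+\frac1{(1-\sigma)c_1}\Big).\tag{2.8}$$

*Proof.* Put $\varphi_k=G_k^3/\|d_k\|$ and $u_k=\|y_k\|/G_k$. All iterates lie in $\mathcal D$. By (1.2), (2.5) and Assumption 2,

$$f_k-f_{k+1}\ge\rho c_1G_k^2\frac{\|s_k\|}{\|d_k\|}\ge\frac{\rho c_1}{L}u_k\varphi_k.\tag{2.9}$$

By (1.3) and (2.5), $\|y_k\|\|d_k\|\ge y_k^Td_k\ge(1-\sigma)c_1G_k^2$. Thus $G_k\le u_k\|d_k\|/((1-\sigma)c_1)$, and (2.6) gives

$$\|d_{k+1}\|\le c_3u_k\|d_k\|\quad\text{whenever }u_k\le\tfrac12.\tag{2.10}$$

If $u_k>1/(16c_3)$, then (2.9) gives $\varphi_k\le\frac12C_0L(f_k-f_{k+1})$. If $u_k\le1/(16c_3)$, then $G_{k+1}\ge G_k/2$ and $\|d_{k+1}\|\le\|d_k\|/16$, so $\varphi_{k+1}\ge2\varphi_k$. In both cases,

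$$\varphi_k\le\tfrac12\varphi_{k+1}+\tfrac12C_0L(f_k-f_{k+1}).$$

Fix $K$ with $g_K\ne0$. Summing over $k<K$ and rearranging, we obtain

$$\sum_{k=0}^K\varphi_k\le2\varphi_K+C_0L(f_0-f_K).\tag{2.11}$$

As long as $x_K-\alpha g_K$ lies in $\mathcal D$, the derivative of $f$ along this ray is at most $-(1-L\alpha)G_K^2$. The ray therefore stays in $\mathcal D$ for $\alpha\le1/L$, and integration gives $G_K^2\le2L(f_K-\inf f)$. Since $\|d_K\|\ge c_1G_K$,

$$2\varphi_K\le\frac{4L}{c_1}(f_K-\inf f)\le C_0L(f_K-\inf f).$$

Inserting this in (2.11) proves (2.8). ■

Because $G_k/\|d_k\|\le1/c_1$, inequality (2.8) implies (1.6). For Algorithm 1, (2.4) also gives $-g_k^Td_k\le9G_k^2$. So if $\psi_k$ is the angle between $d_k$ and $-g_k$, then (2.8) says that $\sum G_k^2\cos\psi_k<\infty$, whereas Zoutendijk's condition says that $\sum G_k^2\cos^2\psi_k<\infty$.

**Theorem 2.2.** Let Assumption 2 hold, and let $\{x_k\}$ be generated by Algorithm 1 with arbitrary $\mu_k\ge0$.

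(i) If $\sum1/\|d_k\|=\infty$, then $\liminf G_k=0$.

(ii) We have $\sum_{k\ge1}\frac{\mu_k}{1+\mu_k}G_k^2\le3C_0L\Delta$. In particular, $\sum\mu_k=\infty$ implies $\liminf G_k=0$.

(iii) If $\mu_k\equiv\mu>0$, then $G_k\to0$, and at most $3C_0(1+1/\mu)L\Delta/\varepsilon^2$ iterates have $G_k\ge\varepsilon$.

Here $C_0$ depends only on $\rho$, $\sigma$ and $\bar t$.

*Proof.* Theorem 2.1 applies by Lemma 2.1, and (i) is immediate. By (2.7), $G_k^3/\|d_k\|\ge\mu_kG_k^2/(3(1+\mu_k))$. The series $\sum\mu_k$ and $\sum\mu_k/(1+\mu_k)$ diverge together, so (ii) follows. For a constant $\mu$ the same lower bound also holds at $k=0$, which gives (iii). ■

Inequality (2.8) also shows what a nonconvergent run must look like. The last assertion below is the analogue for Algorithm 1 of the convergence theorem in [11].

**Corollary 2.1.** Let Assumptions 1 and 2 hold, and suppose that Algorithm 1 gives $\liminf G_k>0$. Then all accumulation points of $\{x_k\}$ lie on one line, the gradient at each of them is orthogonal to that line, and $g_{k+1}^Td_k>-g_k^Td_k$ for infinitely many $k$. In particular, under Assumptions 1 and 2 and the strong Wolfe conditions, $\liminf G_k=0$ for all $\mu_k\ge0$.

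*Proof.* The norms $G_k$ are bounded above and away from zero, so $\sum1/\|d_k\|<\infty$. Put $\hat d_k=d_k/\|d_k\|$. By (2.4), for large $k$ we have $\beta_k\ne0$ and

$$\|\hat d_k-\operatorname{sgn}(\beta_k)\hat d_{k-1}\|\le6G_k/\|d_k\|.$$

Hence the projections $\Pi_k=I-\hat d_k\hat d_k^T$ have summable increments and converge to $I-\hat d\hat d^T$ for some unit vector $\hat d$. Since $\Pi_kx_{k+1}=\Pi_kx_k$,

$$\Pi_{k+1}x_{k+1}-\Pi_kx_k=(\Pi_{k+1}-\Pi_k)x_{k+1}.$$

The right side is summable, so $(I-\hat d\hat d^T)x_k$ converges. Also $|g_k^T\hat d_k|\le9G_k^2/\|d_k\|\to0$. This proves the first two assertions.

Suppose that $g_{k+1}^Td_k\le-g_k^Td_k$ for all large $k$. Then $z_k\le1/2$ and $\beta_k>0$ for large $k$, so $\hat d_k$ converges. Boundedness of $\{x_k\}$ now gives $\sum\|s_k\|<\infty$, and hence $y_k\to0$. By (2.10), $d_k\to0$, which is a contradiction. ■

## 3. Worst-case examples

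In both examples we first prescribe the data $(x_k,f_k,g_k)$ and then interpolate them. This suffices because (1.2), (1.3) and (2.1) involve only these data. The first example shows that Theorem 2.2(iii) has the right order.

**Theorem 3.1.** There is an absolute constant $L_0$ with the following property. Let $0<\mu\le1/2$ and $L\Delta/\varepsilon^2\ge8L_0$. Then there are a coercive $f:\mathbb R^2\to\mathbb R$ with $L$-Lipschitz gradient and a run of Algorithm 1 with $\mu_k\equiv\mu$ such that $f(x_0)-\inf f\le\Delta$ and

$$G_k=\varepsilon\quad\text{for all }k\le\frac{L\Delta}{4L_0\mu\varepsilon^2}.$$

*Proof.* Fix an integer $K$ and a unit vector $g_0$. Let $g_{k+1}$ be a unit vector with $g_{k+1}^Td_k=0$ and $g_{k+1}^Tg_k\le0$, and put $P_k=\|d_k\|$. Then $z_k=\gamma_k=0$, $g_k^Td_k=-1$, and (2.4) gives

$$a_{k+1}=1+\sqrt{1-P_k^{-2}},\qquad P_{k+1}^2=1+\min\Big\{a_{k+1}^2P_k^2,\ \frac{a_{k+1}}{2\mu^2}\Big\}.\tag{3.1}$$

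We have $P_0=1$ and $P_1=\sqrt2$. The right side of the recursion increases with $P_k$, so $\{P_k\}$ is nondecreasing. Since $a_{k+1}\ge1.7$ for $k\ge1$, we get $P_k\ge\min\{1.4^k,1/(2\mu)\}$.

The direction $d_{k+1}$ is obtained by turning $d_k$ towards $-g_{k+1}$ through the angle $\arcsin(1/P_{k+1})$. These turns alternate in sense and do not increase in size, and the first is $\pi/4$. So every $d_k$ is within $\pi/4$ of $d_0$. Take $\alpha_k=1/P_k$. Then $d_0^Ts_k\ge1/\sqrt2$.

Put $f_K=0$ and $f_k=f_{k+1}+\alpha_k$ for $k<K$. The Wolfe conditions hold, and $f_0\le3.5+2\mu K$.

Choose a smooth $\phi:\mathbb R\to[0,\infty)$ that equals $f_k$ within distance $1/4$ of $d_0^Tx_k$ and is constant beyond the first and last of these intervals. Since $\alpha_k\le1$, we can keep $|\phi''|$ below an absolute constant. Let $\chi$ be a fixed smooth cutoff with values in $[0,1]$, equal to $1$ near the origin and supported in the disc of radius $1/4$. Let $\Omega$ be a disc containing $x_0,\dots,x_K$. The function

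$$F(x)=\phi(d_0^Tx)+\sum_{k=0}^K\chi(x-x_k)\,g_k^T(x-x_k)+\operatorname{dist}(x,\Omega)^2$$

interpolates the data, is coercive, and is at least $-1/4$. The cutoffs have disjoint supports, so $\nabla F$ is Lipschitz with an absolute constant $L_0$.

Finally, set $f(x)=(L_0\varepsilon^2/L)\,F(Lx/(L_0\varepsilon))$. Since $\gamma_k=0$, the rescaled sequence is again a run of Algorithm 1, now with $G_k=\varepsilon$. Its initial gap is at most $(L_0\varepsilon^2/L)(4+2\mu K)$. This is at most $\Delta$ for $K=\lfloor L\Delta/(4L_0\mu\varepsilon^2)\rfloor$. ■

The second example shows that parts (i) and (ii) of Theorem 2.2 are best possible, even under Assumption 1. As in Powell's example [13], the iterates oscillate along a line. Here, however, the directions must grow at an arbitrary prescribed rate, which may be barely faster than linear.

We use the $C^{1,1}$ Whitney extension theorem [18, Chapter VI, Theorem 4] in the following form. Suppose that bounded data $(x_k,f_k,g_k)$ satisfy, for some constant $A$ and all $k,l$,

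$$\|g_k-g_l\|\le A\|x_k-x_l\|,\qquad|f_k-f_l-g_l^T(x_k-x_l)|\le A\|x_k-x_l\|^2.\tag{3.2}$$

Then some function $F$ with globally Lipschitz gradient has $F(x_k)=f_k$ and $\nabla F(x_k)=g_k$ for all $k$.

**Theorem 3.2.** Let $0<\rho<\sigma<1$ and $0<\bar t<1$, and let $\mu_k\ge0$ be nonincreasing with $\sum\mu_k<\infty$. There are a coercive $f:\mathbb R^3\to\mathbb R$ with globally Lipschitz gradient and a run of Algorithm 1 such that

$$\inf_kG_k\ge\tfrac12\qquad\text{and}\qquad\sup_k\mu_k\|d_k\|<\infty.$$

The same sequence is also a run of Algorithm 1 with all safeguards equal to zero.

*Proof.* Put $p_k=d_k/G_k^2$. By (2.4),

$$p_k=m_kp_{k-1}-\frac{w_k}{G_k},\qquad m_k=\frac{a_k(1-2z_k)G_{k-1}^2}{\eta_k}.\tag{3.3}$$

Call the safeguard *inactive* at $k$ if the first two entries in (2.2) are at most $G_{k-1}^2$. We use two types of update with inactive safeguard. Both satisfy (1.3).

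- *Continuation.* Suppose $-g_{k-1}^Td_{k-1}\le G_{k-1}^2$ and $g_k^Td_{k-1}=0$. Then $\gamma_k=0$, $m_k=a_k$ and $-g_k^Td_k=G_k^2$.

- *Reversal.* Suppose $-g_{k-1}^Td_{k-1}=G_{k-1}^2$ and $g_k^Td_{k-1}=G_{k-1}^2z/(1-z)$ with $1/2\le z<1$. Then $z_k=z$ and $m_k=-a_k(2z-1)(1-z)$. If also $2z-1\le t_k$, then $-g_k^Td_k\le G_k^2$.

*Step 1: Constants.* Let $b=3/2$, and let $v_0,v_1\in\mathbb R^2$ be unit vectors with $v_0^Tv_1=-1/2$. For $R\in[1/2,3]$, put $h_j=v_0$ for even $j$ and $h_j=Rv_1$ for odd $j$.

Let $J$ be a large even integer. Let $z_*$ and $\bar z$ be the points of $(1/2,3/4)$ at which $(2z-1)(1-z)$ equals $b^{-J}$ and $6b^{-J}$, respectively. Both tend to $1/2$ as $J\to\infty$. Put

$$t_*=\min\{\bar t,(1+R)/2\},\qquad\gamma=t_*z_*.$$

Set $\ell_j=J^{-2}$ for $0\le j<J-1$ and $\ell_{J-1}=1$, and define

$$B_j=(1-\gamma)v_0+\gamma v_1+\sum_{l=1}^jb^{-l}\frac{h_l}{\|h_l\|^2},\qquad V=\sum_{j=0}^{J-1}\ell_j(2B_j-B_{J-1}).$$

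For large $J$ we have $0<\gamma<1/2$. As $J\to\infty$, uniformly in $R$,

$$V=\Big(\frac95-\gamma\Big)v_0+\Big(\gamma+\frac6{5R}\Big)v_1+o(1).$$

Consequently,

$$(h_0-h_1)^TV=\frac35-\frac3{5R}+\frac{9R}{10}-\frac{3\gamma}2(1+R)+o(1).$$

This is at most $-3/20+o(1)$ at $R=1/2$, and at least $1/10+o(1)$ at $R=3$. By continuity, for large $J$ we can choose $R$ so that

$$h_0^TV=h_1^TV=:\lambda.\tag{3.4}$$

Then $\lambda(1+1/R)=(v_0+v_1)^TV=9/10+3/(5R)+o(1)$, so $\lambda\ge1/2$ for large $J$.

Fix such $J$ and $R$, requiring also that $J\ge12$, $b^{J-1}\ge J^2$ and $2\bar z-1<\min\{\bar t,3/4\}$. From now on, the constants in $O(\cdot)$ depend only on these fixed quantities.

*Step 2: One cycle.* Let $\omega>0$ be small. In an orthonormal frame, write vectors as elements of $\mathbb R\times\mathbb R^2$. Call a pair $(g,d)$ *$\omega$-admissible* in this frame if $d$ is a negative multiple of $(1,0)$, the step taken along $d$ has length at most $2$, and

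$$g^Td=-\|g\|^2,\qquad\|g-(0,h_1)\|\le\sqrt\omega,\qquad\frac{b^{J-1}}5\le\frac{\omega\|d\|}{\|g\|^2}\le2b^{J-1}.$$

Give such a pair the local index $-1$. We construct a *cycle* with local indices $k=0,\dots,2J-1$, assuming for now that the safeguard is inactive. Write $p_k=q_k(1,\tau_k)$, so that $\tau_{-1}=0$. Take $g_k=(\zeta_k,h_k)$, where

$$\zeta_k=-h_k^T\tau_{k-1}\quad(k\ne0,J),\qquad\zeta_k=\frac z{(1-z)q_{k-1}}-h_k^T\tau_{k-1}\quad(k=0,J).$$

These are continuations and reversals, respectively. At the reversals, $z\in[1/2,\bar z]$ is chosen so that $q_0=1/\omega$ and $q_J=-1/\omega$. Steps $j$ and $J+j$ change the first coordinate by $\ell_j$ and $-\ell_j$, respectively. The last step may be lengthened by an amount $\theta\in[0,\sqrt\omega]$.

We claim that this construction is possible, and that for $0\le j<J$ and $0\le k<2J$,

$$\zeta_k,\tau_k=O(\omega),\qquad q_j=\frac{b^j}\omega(1+O(\omega)),\qquad q_{J+j}=-\frac{b^j}\omega(1+O(\omega)).\tag{3.5}$$

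Write $w_k=(w_k',w_k'')\in\mathbb R\times\mathbb R^2$. Equation (3.3) is equivalent to

$$q_k=m_kq_{k-1}-\frac{w_k'}{G_k},\qquad\tau_k=\tau_{k-1}-\frac{w_k''-w_k'\tau_{k-1}}{G_kq_k}.\tag{3.6}$$

Argue by induction on $k$. The formula for $\zeta_k$ gives $\zeta_k=O(\omega)$. Hence $a_k=b+O(\omega)$ for $k\ge1$, and $a_0=b+O(\sqrt\omega)$. At a continuation, (3.5) now follows from (3.6).

At a reversal, $q_k$ depends continuously on $z$. For $z=1/2$ it is $O(1)$. For $z=\bar z$ it has the sign opposite to $q_{k-1}$ and modulus at least $(6/5-o(1))/\omega$ as $\omega\to0$. So the required $z$ exists, and (3.6) gives $\tau_k=O(\omega)$. Furthermore,

$$\frac{y^{*T}_{k-1}y_{k-1}}{\|y^*_{k-1}\|^2}=\frac12\Big(1+\frac{G_{k-1}}{G_k}\Big),\qquad y^{*T}_{k-1}s_{k-1}=\alpha_{k-1}\Big(g_k-\frac{G_k}{G_{k-1}}g_{k-1}\Big)^Td_{k-1}=O(\omega).$$

Thus $t_k=t_*+O(\sqrt\omega)>2\bar z-1$, and so $-g_k^Td_k\le G_k^2$, as the next continuation requires. This proves the claim.

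Rotate the frame through an angle $O(\|\tau_{2J-1}\|)$ so that $d_{2J-1}$ lies on the negative first axis. In the new frame, $g_{2J-1}=(0,h_1)+O(\omega)$ and $\omega\|p_{2J-1}\|=b^{J-1}(1+O(\omega))$. The final pair is therefore both $\omega$-admissible and $(\omega/4)$-admissible. Also, for every step of the cycle,

$$-\alpha_kg_k^Td_k\le\frac{|\text{first coordinate of }s_k|}{|q_k|}\le\frac{3\omega}{J^2}\le\frac{\lambda\omega}{2J}.\tag{3.7}$$

Call a cycle *regular* if it follows a cycle with the same $\omega$. In a regular cycle, the errors $O(\sqrt\omega)$ above improve to $O(\omega)$. At both reversals we then have $(2z-1)(1-z)=b^{-J}+O(\omega)$. Hence $z=z_*+O(\omega)$ and $\gamma_k=\gamma+O(\omega)$, and (3.6) yields

$$\tau_j=-\omega B_j+O(\omega^2),\qquad\tau_{J+j}=-\omega(B_{J-1}-B_j)+O(\omega^2).\tag{3.8}$$

In particular, $\tau_{2J-1}=O(\omega^2)$. Summing the steps shows that a regular cycle has total displacement $-(\theta,\omega V)+O(\omega^2)$.

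Finally, the directions in any cycle are $O(1/\omega)$ and the gradient norms lie in $[1/4,4]$. So there is a constant $c>0$ such that the safeguard is inactive whenever $\mu_k\le c\omega$.

*Step 3: The whole run.* Fix a small $\omega_0$. Choose $k_1$ with $\mu_{k_1}\le c\omega_0$ and $\sum_{k\ge k_1}\mu_k\le c/8$. For $k\le k_1$, take $g_k=\sigma^{k-k_1}g_{k_1}$ with $G_{k_1}=R$. Then $y^*_{k-1}=0$, so $d_k=-g_k$, and (1.3) holds.

Next use the planar continuations from the proof of Theorem 3.1, with $G_k=R$. The numbers $P_k=\|d_k\|/R$ satisfy $P_{k+1}^2=1+a_{k+1}^2P_k^2$ with $1\le a_{k+1}\le2$. They tend to infinity, and consecutive ratios are at most $\sqrt5$. Stop when $\omega_0\|p_k\|$ first reaches $b^{J-1}/5$, and give the last step length $2$. The last pair is $\omega_0$-admissible in a suitable frame. The bounds that defined $c$ hold here too, so the safeguard is inactive. The other step lengths of this initial phase do not affect any direction, and we choose them in Step 4.

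Now perform cycles $i=0,1,\dots$ with parameters $\omega_i$. Let $k(i)$ be the first index of cycle $i$. Put $\omega_{i+1}=\omega_i/4$ if $\mu_{k(i+1)}\le c\omega_i/4$, and $\omega_{i+1}=\omega_i$ otherwise. By monotonicity, $\mu_k\le c\omega_i$ throughout cycle $i$. So the safeguard is inactive, and $\mu_k\|d_k\|$ is bounded.

A regular cycle has $\omega_i<4\mu_{k(i)}/c$, and the parameters of the other cycles form a geometric progression. Hence

$$T_i:=\sum_{l\ge i}\omega_l\le\tfrac12+\tfrac43\omega_0\le1.$$

Put $\theta_i=0$ if cycles $i$ and $i+1$ are both regular, and $\theta_i=\sqrt{\omega_i}$ otherwise. Each value of $\omega$ produces at most two nonzero $\theta_i$, so $\Theta_i:=\sum_{l\ge i}\theta_l\le4\sqrt{\omega_i}$.

Denote the $j$th iterate of cycle $i$ by $x_{i,j}$, with gradient $g_{i,j}$, and assign to it the value

$$f_{i,j}=\lambda\Big(T_i-\frac{j\omega_i}{2J}\Big).$$

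Every step of cycle $i$ lowers the value by $\lambda\omega_i/(2J)$, so (3.7) gives (1.2).

*Step 4: Interpolation.* Let $Q_i$ be the orthogonal matrix of the frame of cycle $i$. Put $\nu_i=\omega_i^2$ for regular cycles and $\nu_i=\omega_i$ otherwise. Step 2 gives

$$\begin{aligned}Q_{i+1}&=Q_i+O(\nu_i),\\ x_{i+1,0}&=x_{i,0}-Q_i(\theta_i,\omega_iV)+O(\nu_i),\\ x_{i,j}&=x_{i,0}+Q_i(X_j,\omega_iW_j)+O(\nu_i).\end{aligned}\tag{3.9}$$

Here the $W_j\in\mathbb R^2$ are fixed vectors determined by (3.8), and for $0\le j<J$,

$$X_j=jJ^{-2},\qquad X_{J+j}=1+(J-1-j)J^{-2}.$$

These $2J$ numbers are distinct.

Since $\sum_{l\ge i}\nu_l=O(\omega_i)$, the sequences $Q_i$ and $x_{i,0}$ converge. Choose coordinates in which their limits are $I$ and $0$. Then $Q_i=I+O(\omega_i)$, and

$$x_{i,j}=(X_j+\Theta_i,\,T_iV)+O(\omega_i),\quad g_{i,j}=(0,h_j)+O(\omega_i),\quad f_{i,j}=\lambda T_i+O(\omega_i).\tag{3.10}$$

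We verify (3.2) for two distinct iterates $x_{i,j}$ and $x_{i',j'}$ with $i\le i'$, taken in either order.

(a) Let $j\ne j'$. For small $\omega_0$ the points are at distance at least $J^{-2}/2$. The data are bounded, so (3.2) holds.

(b) Let $j=j'$ and $\Theta_i>\Theta_{i'}$. The first nonzero $\theta_l$ with $l\ge i$ equals $\sqrt{\omega_i}$, so the distance is at least $\sqrt{\omega_i}/2$. By (3.10) and (3.4), both left sides in (3.2) are $O(\omega_i)$. So (3.2) holds.

(c) Let $j=j'$ and $\Theta_i=\Theta_{i'}$, and put $N=i'-i\ge1$. Cycles $i,\dots,i'$ are regular and have a common parameter $\omega$. By (3.9),

$$x_{i,j}-x_{i',j}=N\omega(0,V)+O(N\omega^2),\qquad f_{i,j}-f_{i',j}=N\omega\lambda.$$

Since $V\ne0$, the distance is at least a constant times $N\omega$. By (3.10) and (3.4), the left sides in (3.2) are $O(\omega)$ and $O(N\omega^2)$. So (3.2) holds again.

It remains to place the finitely many points of the initial phase. The last of them has first coordinate close to $2$, so it is separated from all the cycles. The closure of the set of cycle points is countable. Working backwards, we can therefore choose the remaining step lengths so that the initial points are distinct and avoid this closure. Define their function values backwards by equality in (1.2). These isolated points preserve (3.2), with a larger constant.

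Let $F$ be a Whitney extension of the data. Let $\chi$ be a smooth compactly supported function equal to $1$ on a ball containing all iterates in its interior. Then $f=\chi F+(1-\chi)\|x\|^2$ is coercive, has a globally Lipschitz gradient, and interpolates the data. Every $G_k$ is at least $\min\{1,R\}\ge1/2$. The safeguard never affects a direction, which proves the last assertion. ■

Combining Theorems 2.2 and 3.2 gives the exact threshold.

**Corollary 3.1.** Let $\mu_k\ge0$ be nonincreasing and let $n\ge3$. Every infinite run of Algorithm 1, on every objective on $\mathbb R^n$ satisfying Assumptions 1 and 2, has $\liminf G_k=0$ if and only if $\sum\mu_k=\infty$.

Moreover, for every nondecreasing $M_k>0$ with $\sum1/M_k<\infty$, there is such an objective and a run with $\mu_k\equiv0$ for which $\|d_k\|=O(M_k)$ and $\inf G_k>0$.

*Proof.* Sufficiency is Theorem 2.2(ii). For necessity, use Theorem 3.2 and add the squares of the remaining $n-3$ coordinates to $f$. For the last assertion, apply Theorem 3.2 to the sequence $1/M_k$. ■

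Taking $M_k=(k+1)^{1/p}$ shows that the hypothesis of Theorem 2.2(i) cannot be replaced by $\sum\|d_k\|^{-p}=\infty$ for any $p\in(0,1)$.

## 4. Application to other conjugate gradient methods

**Corollary 4.1.** Let Assumption 2 hold and let the steps satisfy (1.2) and (1.3). Let $d_k$ be the PRP, HS or LS direction, or a direction (1.4) with $0\le\vartheta\le2$, $0\le t_k\le1$ and $\eta_k\ge d_{k-1}^Ty_{k-1}$. Restarts $d_k=-g_k$ are allowed at arbitrary iterations. If (2.5) holds for some $c_1\in(0,1]$, then $\sum G_k^3/\|d_k\|\le CL\Delta$, where $C$ depends only on $\rho$, $\sigma$ and $c_1$.

*Proof.* By (1.3) and (2.5), each of the denominators used for $d_{k+1}$ is at least $(1-\sigma)c_1G_k^2$. Also $|g_{k+1}^Td_k|\le d_k^Ty_k/(1-\sigma)$.

Suppose $\|y_k\|\le G_k/2$. Then $G_{k+1}\le3G_k/2$, the coefficient of $d_k$ in $d_{k+1}$ is $O(\|y_k\|/G_k)$, and the remaining terms have norm $O(G_k)$. The constants depend only on $\sigma$ and $c_1$. So (2.6) holds, and Theorem 2.1 applies. ■

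Condition (2.5) is automatic for the directions (1.4) of [5, 6, 7]. For PRP, HS and LS it must be assumed or enforced.

As an illustration, suppose that one of these methods is restarted whenever (2.5) fails or $\|d_k\|>\kappa G_k^q$, where $\kappa>0$ and $0\le q<1$. Tests of this kind were studied with Armijo steps in [15]. With Wolfe steps, (1.6) bounds the number of iterates with $G_k\ge\varepsilon$ by $O(\varepsilon^{-(4-2q)})$ as $\varepsilon\to0$. Since $G_k^3/\|d_k\|\ge\min\{G_k^2,G_k^{3-q}/\kappa\}$, Corollary 4.1 lowers this bound to $O(\varepsilon^{-(3-q)})$.

## 5. Conclusions

For Lipschitz gradients and standard Wolfe steps, HTTWYL and related methods with sufficient descent satisfy Zoutendijk's condition with the first power of $G_k/\|d_k\|$ in place of the second. This replaces the hypothesis $\sum\|d_k\|^{-2}=\infty$ of [8, Theorem 2.1] by the sharp hypothesis $\sum\|d_k\|^{-1}=\infty$, without a bounded level set or a positive safeguard. It also gives the exact condition $\sum\mu_k=\infty$ for nonincreasing safeguards in dimension at least three, and the exact order $1/\mu$ in the complexity bound for a small constant safeguard.

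For fixed $\mu$ the order $\varepsilon^{-2}$ is unchanged, and Theorem 3.1 shows that it cannot be improved uniformly over the class. The examples use specially selected Wolfe steps and objectives of class $C^{1,1}$. We have not determined the safeguard threshold in two dimensions or for smoother objectives.
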